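# Tight Bounds for Greedy Coordinated Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded coordinated matching asks for $k$ pool points that minimize the total cost of matching them to each of $N$ simulated $k$-point trajectories. Azimi et al. (2012) solve it by greedy deletion and give a guarantee that depends on an instance-specific steepness parameter. We show that, for their squared Euclidean cost, the worst-case approximation ratio of this algorithm is $\Theta(\log^2 k)$ in every fixed dimension and for every $N\ge2$. The lower bound holds on the real line. It holds under a fixed tie-breaking order for all $N\ge 2$, and under every tie-breaking rule for $N\ge7$. For $p$-th powers of distances, with $p\ge1$ fixed, the ratio is $\Theta(\log^p k)$. For fixed $N$, deleting $b\ll k$ points at a time or keeping $b$ extra points improves the worst case only to $\Theta(\log^p(k/b))$. The same examples show that a recent $O(\log^p(1/\varepsilon))$ bound for greedy deletion in capacitated clustering is tight.

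## 1. Introduction

This paper studies the optimization step of simulation matching, a method for batch active learning due to Azimi et al. (2012). The input is a pool $\mathcal D_u\subset\mathbb R^d$ of unlabeled examples and $N$ subsets $S_1,\dots,S_N$ of size $k$. Each subset is the trajectory of one simulation of a sequential policy. *Bounded coordinated matching* (BCM) asks for the batch of $k$ examples whose minimum-cost matchings to these trajectories have the least total cost. Azimi et al. start from the whole pool and repeatedly delete the example whose loss costs least. Their guarantee is the bound of Il'ev (2001) for supermodular minimization. It is expressed through the steepness of the objective, and does not say how the ratio grows with $k$ or $N$.

More is known about greedy deletion in clustering. For metric $k$-median on $n$ points, Chrobak et al. (2006) placed its ratio between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Their lower bound can be read as a BCM instance with batch size one, but it uses a specially designed graph metric and an unbounded number of trajectories. Hershkowitz and Kehne (2018) showed that the ratio for $k$-center is linear in $k$. Recently, Cheng et al. (2026) extended the upper bound of Chrobak et al. to uniform capacities and $p$-th powers of distances. They obtain ratio $O(1+\log^p(1/\varepsilon))$ with $(1+\varepsilon)k$ centers. The same argument gives $O(\log^2(Nk))$ for BCM. We know of no earlier superconstant lower bound for a fixed number of simulations, which is how the method is used in practice, or for a fixed dimension.

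We show that the full $\log^2 k$ loss already occurs with two simulations on a line. We complement this with an upper bound that does not depend on $N$, which settles the order of the ratio in every fixed dimension. For comparison, simply returning the best of the $N$ trajectories is a constant-factor approximation (see Ding & Liu, 2018). Greedy optimization can therefore be worse than this baseline by an unbounded factor.

Our instance is a Cantor-like set. The idea of luring a greedy rule across ever larger gaps comes from the lower bound of Reingold and Tarjan (1981) for greedy matching. Two further ingredients are needed here. A slight disagreement between the trajectories beside the gaps raises the loss from $\log k$ to $\log^2k$. A third trajectory steers the algorithm, so that the example survives unequal multiplicities and arbitrary tie-breaking.

## 2. Greedy Deletion for Coordinated Matching

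### 2.1. Objective and Algorithm

Fix a real number $p\ge1$. For a $k$-point set $S$ and a finite set $R$ with $|R|\ge k$, let

$$
c_S(R)=\min_{\sigma:S\to R\text{ injective}}\ \sum_{s\in S}\|s-\sigma(s)\|^p,
\qquad g(R)=\sum_{i=1}^N c_{S_i}(R).
$$

Let $\mathrm{OPT}$ be the minimum of $g$ over the $k$-point subsets of $\mathcal D_u$. The objective of Azimi et al. is the case $p=2$, after a linear change of coordinates that absorbs their covariance matrix.

For $|R|>k$ and $f\in R$, the *incremental differences* are

$$
\delta_S(f)=c_S(R\setminus f)-c_S(R),\qquad \delta(f)=g(R\setminus f)-g(R).
$$

The set $R$ will be clear from context. These quantities are nonnegative. Moreover, $c_S$ is supermodular: $\delta_S(f)$ cannot decrease when other points are removed from $R$, provided more than $k$ points remain (Shapley, 1962).

The greedy algorithm starts with $R=\mathcal D_u$ and deletes a minimizer of $\delta$ until $|R|=k$. A *run* is any sequence of deletions permitted by this rule. Every run is produced by a fixed tie-breaking order, namely its own order of deletion. Every run first discards the points outside $\bigcup_i S_i$, since only these have $\delta=0$. Our results therefore also cover the accelerated algorithm of Azimi et al., which starts from this union.

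### 2.2. The Worst-Case Ratio

Our examples consist of three sets $X,Y,Z$, which occur $w_X,w_Y\ge1$ and $w_Z\ge0$ times among the trajectories. We require

$$
2|w_X-w_Y|\ \le\ w_Z\ \le\ \min(w_X,w_Y).\tag{1}
$$

**Theorem 1.** *For every $p\ge1$ there are $\kappa_p,K_p>0$ with the following property. For every $k\ge K_p$ there are $k$-point sets $X,Y,Z\subset\mathbb R$ such that, for the pool $X\cup Y\cup Z$ and all multiplicities satisfying (1), some run returns a batch $\boldsymbol\mu$ with*

$$
g(\boldsymbol\mu)\ge\kappa_p(\log k)^p\,\mathrm{OPT}>0.
$$

*If both inequalities in (1) are strict, then every run does so.*

Condition (1) can be met for every $N\ge2$ by taking $w_X=w_Y$ and $w_Z\in\{0,1\}$. It can be met strictly for $N=5$ and for every $N\ge7$ by taking $w_X=w_Y$ and $w_Z\in\{1,2\}$. This includes the value $N=20$ used in the experiments of Azimi et al.

**Theorem 2.** *On every instance in $\mathbb R^d$, every run returns a batch of cost at most*

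$$
O_p\!\left(\min\{\log(2Nk),\ d\log(2dk)\}^p\right)\cdot\mathrm{OPT}.
$$

The proof of Theorem 2 is in the appendix. The two theorems give the following.

**Corollary 1.** *For fixed $p\ge1$ and $d\ge1$, the worst ratio over all instances and runs is $\Theta(\log^p k)$, uniformly over $N\ge2$ and $k\ge2$.*

**Summary of the Construction.** The points of $X$ and $Y$ alternate along the line. The surviving points form blocks separated by gaps, and each block has one point to spare. Giving up the spare point within a block forces many matched points to shift. Deleting an endpoint of a gap instead sends one point across the gap and merges two blocks. We make merging the cheaper choice for $T=\Theta(\log k)$ rounds. Round $t$ costs the algorithm $\Omega(Nk\,t^p)$, while $\mathrm{OPT}=O(NkT)$.

## 3. Lower Bound Construction

### 3.1. Interlaced Trajectories

We use sets $X=\{x_j\}$, $Y=\{y_j\}$ and $Z=\{z_j\}$ with

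$$
x_j<y_j\le x_{j+1},\qquad z_j\in[x_j,y_j],
$$

where the $z_j$ are distinct. The interval $[x_j,y_j]$ is a *cell*. A nonempty interval $(y_j,x_{j+1})$ is a *gap*.

**Definition 1.** *A set $R\subseteq X\cup Y$ is interlaced if it contains $x_1$, $y_k$, and at least one of $y_j,x_{j+1}$ for each $j<k$. A gap is open if both its endpoints are in $R$. The open gaps divide the cells, and the points of $R$, into blocks.*

A block with $L$ cells has $L+1$ points $f_0<\dots<f_L$ of $R$, and its $j$-th cell lies in $[f_{j-1},f_j]$. For $S\in\{X,Y,Z\}$, let $s_j$ be the point of $S$ belonging to that cell. Define

$$
\varphi_S(i)=\sum_{j\le i}|s_j-f_{j-1}|^p+\sum_{j>i}|s_j-f_j|^p,
\qquad \pi_S(i)=\varphi_S(i)-\min_j\varphi_S(j).
$$

Thus $\varphi_S(i)$ is the cost of matching in order within the block while leaving $f_i$ unused.

**Lemma 1.** *Let $R$ be interlaced and let $S\in\{X,Y,Z\}$. Then $c_S(R)$ is the sum of $\min\varphi_S$ over the blocks. For a given block, let $G_-,G_+$ be the lengths of the open gaps on its left and right, and let $e_-,e_+\in R$ be the points across these gaps. Then $\delta_S(f_i)\le\pi_S(i)$, and*

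$$
\delta_S(f_i)\ge\min\Big\{\min_{j\le i}\pi_S(j),\ G_-^p+\delta_S(e_-)\Big\},\tag{2}
$$

$$
\delta_S(f_i)\ge\min\Big\{\min_{j\ge i}\pi_S(j),\ G_+^p+\delta_S(e_+)\Big\}.\tag{3}
$$

*The second entry is $\infty$ when there is no block on that side.*

*Proof.* Since $|\cdot|^p$ is convex, an optimal matching $\sigma$ of $S$ into $R$, or into $R\setminus f_i$, can be taken to be increasing. Within a block, each $s_j$ satisfies $\sigma(s_j)\le f_{j-1}$ or $\sigma(s_j)\ge f_j$. To *round* $s_j$ is to rematch it to $f_{j-1}$ in the first case and to $f_j$ in the second. Rounding does not raise the cost. If $s_j$ is rounded to the right, then so is $s_{j+1}$, because $\sigma(s_{j+1})>f_j$. Rounding a whole block therefore gives one of the matchings that define $\varphi_S$. This proves the formula for $c_S(R)$, and $\delta_S(f_i)\le\pi_S(i)$ follows.

For (2), let $\sigma$ be increasing and optimal for $R\setminus f_i$. Suppose first that $\sigma(s_1)\ge f_0$. Round every block, and let $s_1,\dots,s_j$ be the points of our block that go left. They were matched to $j$ distinct points among $f_0,\dots,f_{j-1}$, and hence to all of them. Since $f_i$ is unavailable, $j\le i$. The cost of $\sigma$ is at least $c_S(R)+\pi_S(j)$.

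Otherwise $\sigma(s_1)\le e_-$. Round only our block and the blocks after it. This saves at least $(s_1-e_-)^p-(s_1-f_0)^p\ge G_-^p$. The points of earlier blocks remain matched strictly to the left of $e_-$, so the result is a matching into $R\setminus e_-$. The cost of $\sigma$ is thus at least $c_S(R\setminus e_-)+G_-^p$.

This proves (2), and (3) is symmetric. $\square$

**Profiles.** We describe a block by the functions

$$
\xi(i)=\varphi_X(i)-\varphi_X(L),\qquad
\eta(i)=\varphi_Y(i)-\varphi_Y(0),\qquad
\zeta(i)=\varphi_Z(i)-\varphi_Z(0),
$$

and by the totals $\alpha=\xi(0)$, $\beta=\eta(L)$ and $h=\zeta(L)$. We also regard the profiles as functions of the points $f_i$.

The *mirror image* of a block is obtained by reflecting the line and exchanging the names $X$ and $Y$. Its three profiles are $\eta(L-i)$, $\xi(L-i)$ and $\zeta(L-i)-h$. Its totals are $(\beta,\alpha,-h)$.

**Joining Two Blocks.** Place a block $Q$ to the right of a block $P$, leaving a gap of length $G$. Deleting the first point of $Q$ from $R$ creates a single block, which we denote by $P\triangleleft Q$. If $x,y,z$ belong to the first cell of $Q$, put

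$$
u=G^p,\qquad v=(G+y-x)^p-(y-x)^p,\qquad v'=(G+z-x)^p-(z-x)^p.
$$

These are the extra costs that $x,y,z$ now pay when matched to the left. Note that $v,v'\ge u$. The definition of $\varphi_S$ gives

$$
\begin{array}{llll}
\text{on }P: & \xi=\xi_P+\alpha(Q)-u, & \eta=\eta_P, & \zeta=\zeta_P;\\[2pt]
\text{on the rest of }Q: & \xi=\xi_Q, & \eta=\eta_Q+\beta(P)+v, & \zeta=\zeta_Q+h(P)+v'.
\end{array}\tag{4}
$$

In particular, the totals $(\alpha,\beta,h)$ of $P\triangleleft Q$ are the sums of those of $P$ and $Q$, plus $(-u,v,v')$.

**Definition 2.** *A block is $(M,H)$-stable if the following hold.*

1. *We have $\xi>0$ except at the last point, $\eta>0$ except at the first point, and $\zeta\ge0$ everywhere.*
2. *Its points split into a nonempty initial segment, the left part, and a nonempty final segment, the right part. On the left part $\xi\ge M$. On the right part $\eta\ge M$ and $\zeta\ge H$.*

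In a stable block, $(\pi_X,\pi_Y,\pi_Z)=(\xi,\eta,\zeta)$. We give its mirror image the reflected partition. In the mirror image, $\pi_X\ge M$ and $\pi_Z\ge H$ on the left part, and $\pi_Y\ge M$ on the right part. It remains true there that $\pi_X$ vanishes only at the last point and $\pi_Y$ only at the first.

### 3.2. The Recursive Instance

For integers $t\ge0$, set

$$
\tau_t=t+1000p,\qquad G_t=3^{t/p}\tau_t,\qquad u_t=G_t^p,\qquad \ell_t=1+360\cdot3^{t/p}.
$$

We use two estimates:

$$
3u_t\le u_{t+1}\le3u_t(1+2p/\tau_t)\le4u_t,\tag{5}
$$

$$
1+u_t(1+360p/\tau_t)\ \le\ (G_t+\ell_t)^p\ \le\ \tfrac32u_t.\tag{6}
$$

Estimate (5) follows from $u_{t+1}=3u_t(1+1/\tau_t)^p$. The lower bound in (6) follows from $(G_t+\ell_t)^p\ge1+(G_t+\ell_t-1)^p$ and Bernoulli's inequality. The upper bound follows from $(1+361/\tau_t)^p\le e^{0.361}<3/2$.

Let $n_0=\lceil u_0\rceil$ and $m=60n_0$. For $\ell\ge1$, the block $A_0(\ell)$ has $m$ cells with no gaps between them. Its first cell has length $\ell$ and the others have length $1$. In the first $n_0$ cells we put $z_j=y_j$. In the remaining cells $z_j$ is the midpoint.

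Writing $\bar A_t$ for the mirror image of $A_t(1)$, define

$$
A_{t+1}(\ell)=\big(A_t(\ell)\triangleleft A_t(\ell_t)\big)\triangleleft\bar A_t,\tag{7}
$$

where both gaps have length $G_t$. By induction, the first cell of $A_t(\ell)$ has length $\ell$ and has $z=y$, and the last cell has length $1$.

Let $\alpha_t,\beta_t,h_t$ be the totals of $A_t(1)$. Each total of $A_t(\ell)$ exceeds that of $A_t(1)$ by $\ell^p-1$. This is immediate for $t=0$ and is preserved by (4).

**Lemma 2.** *For all $t\ge0$,*

$$
\alpha_t+\beta_t\ge60u_t,\qquad \alpha_t,\beta_t\ge13u_t,\qquad \tfrac12u_t\le h_t\le\tfrac32u_t.\tag{8}
$$

*For all $\ell\ge1$, the block $A_t(\ell)$ is $(3u_t,h_t)$-stable, and the block $A_t(\ell)\triangleleft A_t(\ell_t)$ in (7) is $(3u_t,h_t+u_t)$-stable.*

*Proof.* We have $\alpha_0=\beta_0=m$ and $h_0=n_0$, so (8) holds for $t=0$. Assume it for $t$ and write $u=u_t$. Let $v,v'$ be the extra costs at the second join in (7). The cell involved has length $1$, so both lie in $[u,\frac32u]$ by (6). Adding totals gives

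$$
\begin{aligned}
\alpha_{t+1}&=2\alpha_t+\beta_t+(\ell_t^p-1)-2u,\\
\beta_{t+1}&=2\beta_t+\alpha_t+\big((G_t+\ell_t)^p-1\big)+v,\\
h_{t+1}&=h_t+\big((G_t+\ell_t)^p-1\big)+v'.
\end{aligned}
$$

By (5) and (6),

$$
\alpha_{t+1}+\beta_{t+1}\ge3(\alpha_t+\beta_t)+360pu/\tau_t\ge180u(1+2p/\tau_t)\ge60u_{t+1}.
$$

This is the purpose of the long cell: it lets $u_t$ grow faster than $3^t$. Each of $\alpha_{t+1},\beta_{t+1}$ is at least $\alpha_t+\beta_t-2u\ge58u\ge13u_{t+1}$. Finally, $h_{t+1}\in[\frac52u,\frac92u]\subseteq[\frac12u_{t+1},\frac32u_{t+1}]$. This proves (8).

We turn to stability. In $A_0(1)$ we have $\xi(i)=m-i$, $\eta(i)=i$ and $\zeta(i)=\min(i,n_0)$. Lengthening the first cell decreases none of these values. Splitting at $m/2$ shows that $A_0(\ell)$ is $(3u_0,h_0)$-stable.

Assume that $A_t(\ell)$ is $(3u,h_t)$-stable for all $\ell\ge1$. Put $P=A_t(\ell)$ and $Q=A_t(\ell_t)$. By (4) and (8), the block $P\triangleleft Q$ has $\xi\ge12u$ on $P$. On the rest of $Q$ it has $\eta\ge13u$ and $\zeta\ge h_t+u$. The other profile values are inherited unchanged. Hence it is $(3u,h_t+u)$-stable with left part $P$.

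Now join $\bar A_t$. On $P\triangleleft Q$ we obtain $\xi\ge\beta_t-u\ge12u\ge3u_{t+1}$. On the rest of $\bar A_t$ we obtain $\eta\ge\beta(P\triangleleft Q)\ge26u\ge3u_{t+1}$. The $\zeta$-profile of $\bar A_t$ is smallest at its last point, so on this part $\zeta\ge h(A_{t+1}(\ell))\ge h_{t+1}$. Again the other values are inherited. Hence $A_{t+1}(\ell)$ is $(3u_{t+1},h_{t+1})$-stable. $\square$

For $T\ge1$, the *core of depth $T$* consists of the sets $X,Y,Z$ given by the cells of $A_T(1)$. Each has $k_0=m3^T$ points. The pool is all of $X\cup Y\cup Z$, so every gap initially has both its endpoints.

### 3.3. Behavior of the Greedy Algorithm

Put $w=\min(w_X,w_Y)$. We speak of the *strict case* when both inequalities in (1) are strict.

**Lemma 3.** *Under (1), some run on the core reaches the $k_0+1$ points of the single block $A_T(1)$. In the strict case, every run does.*

*Proof.* **Removing the midpoints.** Suppose that only midpoints of cells have been deleted so far. Distinct pool points are at distance at least $1/2$, so each deleted midpoint contributes at least $2^{-p}$ to $c_Z$. This is attained by matching every deleted midpoint to the right endpoint of its cell in copies of $A_0(\ell)$, and to the left endpoint in mirror copies. Deleting another midpoint therefore costs $w_Z2^{-p}$. Deleting a point of $X\cup Y$ costs at least $w2^{-p}$. Hence the algorithm may delete all midpoints first, and in the strict case it must. We reach the interlaced set $X\cup Y$.

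**The schedule.** At the start of round $t\in\{0,\dots,T-1\}$, the blocks are the level-$t$ constituents of (7). They form triples

$$
P=A_t(\ell),\qquad Q=A_t(\ell_t),\qquad \bar A_t,
$$

or mirror images of such triples. Gaps inside a triple have length $G_t$, and gaps between triples have length at least $G_{t+1}$.

Each triple has two *scheduled* deletions: first the first point of $Q$, and then the first point of $\bar A_t$. Mirror triples have the mirrored schedule. Once every triple has completed both deletions, round $t+1$ starts.

Consider a state in which each triple has completed zero, one or two of its deletions, and some triple is unfinished. Call the next scheduled deletion of an unfinished triple *available*. We claim that every other deletion costs at least as much as some available deletion, and strictly more in the strict case. The lemma follows from this claim by induction.

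**Costs of available deletions.** Write $u=u_t$ and consider an unmirrored triple. An optimal matching for $X$ leaves the last point of each block unused and matches the first point to itself. A scheduled deletion can be repaired by sending that point across the gap, so $\delta_X\le u$. Lemma 1 gives $\delta_Y=0$. It also gives $\delta_Z=0$ for the first deletion and $\delta_Z\le h_t$ for the second. The two deletions therefore cost at most

$$
w_Xu\qquad\text{and}\qquad w_Xu+w_Zh_t,\tag{9}
$$

respectively. In a mirror triple, $w_Y$ replaces $w_X$. By (1) and (8), every available deletion costs at most $(w+2w_Z)u\le3wu$. In the strict case it costs less than $3wu$.

**Costs of other deletions.** By Lemma 2, every current block is stable with $M\ge3u$, or is the mirror image of such a block. Say that a point in a left part *faces* the open gap on the left of its block, and likewise on the right. By (2) and (3),

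$$
\delta_X\ge\min(3u,G_-^p)\ \text{ on left parts},\qquad
\delta_Y\ge\min(3u,G_+^p)\ \text{ on right parts}.\tag{10}
$$

By (3), we also have $\delta_Y(f)>0$ unless $f$ is the first point of its block.

If $f$ faces a gap between triples, or an end of the instance, then (10) and (5) give $\delta(f)\ge3wu$, as required. Otherwise $f$ faces an open gap inside a triple. Since (1) is symmetric in $X$ and $Y$, we may assume that this triple is unmirrored.

*Case 1: the triple has completed no deletion.* Its available deletion costs at most $w_Xu$.

- If $f$ is in the right part of $P$ or $Q$, then $\delta_Y(f)\ge u$, and (3) gives $\delta_Z(f)\ge\min(h_t,u)\ge u/2$. Thus $\delta(f)\ge(w_Y+w_Z/2)u\ge w_Xu$.
- If $f$ is in the left part of $\bar A_t$, then $\delta_X(f)\ge u$, and (2) gives $\delta_Z(f)\ge u/2$. Thus $\delta(f)\ge(w_X+w_Z/2)u\ge w_Xu$.
- If $f$ is in the left part of $Q$ and is not its first point, then $\delta_X(f)\ge u$ and $\delta_Y(f)>0$. Thus $\delta(f)>w_Xu$.

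In the strict case $w_Z>2|w_X-w_Y|\ge0$, so all three comparisons are strict.

*Case 2: the triple has completed one deletion.* Let $e$ be the last point of $P\triangleleft Q$ and let $e'$ be the first point of $\bar A_t$. Lemmas 1 and 2 give

$$
\delta_Z(e')\ge\min\{h_t,\ u+\delta_Z(e)\},\qquad
\delta_Z(e)\ge\min\{h_t+u,\ u+\delta_Z(e')\}.
$$

If $\delta_Z(e')<h_t$, these imply $\delta_Z(e')\ge2u+\delta_Z(e')$, which is impossible. Hence $\delta_Z(e')\ge h_t$, and then $\delta_Z(e)\ge h_t+u$.

- If $f$ is in the right part of $P\triangleleft Q$, then $\delta_Y(f)\ge u$, and (3) gives $\delta_Z(f)\ge h_t+u$. Thus $\delta(f)\ge(w_Y+w_Z)u+w_Zh_t\ge w_Xu+w_Zh_t$. The last inequality is strict in the strict case.
- If $f\ne e'$ is in the left part of $\bar A_t$, then $\delta_X(f)\ge u$ and $\delta_Y(f)>0$, and (2) gives $\delta_Z(f)\ge h_t$. Thus $\delta(f)>w_Xu+w_Zh_t$.

Comparison with (9) proves the claim. $\square$

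*Proof of Theorem 1.* Let $R$ be the set reached in Lemma 3. By stability, the optimal matching for $X$ sends each point to the left and the one for $Y$ sends each point to the right. Every gap has lost one endpoint, so one of these matchings crosses it. There are $2\cdot3^{T-1-t}$ gaps of length $G_t$. Therefore

$$
g(R)\ge2w\,3^{T-1}\sum_{t<T}\tau_t^p\ge\frac{2w\,3^{T-1}T^{p+1}}{p+1}.
$$

Now consider the batch $X$, and match every trajectory to it within cells. For each $t<T$ there are $3^{T-1-t}$ cells of length $\ell_t\le361\cdot3^{t/p}$. All other cells have length $1$. Since (1) implies $N\le4w$,

$$
g(X)\le N\sum_j(y_j-x_j)^p\le4w\,3^{T-1}(3m+361^pT).
$$

It follows that

$$
\frac{g(R)}{g(X)}\ge\frac{T^p}{2(p+1)(3m+361^p)}.\tag{11}
$$

The final deletion cannot decrease $g$. Also $\mathrm{OPT}\le g(X)$, and $\mathrm{OPT}>0$ because $X\ne Y$. This proves the theorem when $k=m3^T$.

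For general $k\ge3m$, take $T=\lfloor\log_3(k/m)\rfloor$ and add $k-k_0$ isolated points to all three trajectories. Place them at distance at least $\Lambda$ from each other and from the core, where $\Lambda^p>Nk\Delta^p$ and $\Delta$ is the diameter of the core. A set containing all isolated points and at least $k_0$ core points has the same cost as its core part, which is at most $Nk\Delta^p$. Any other set costs at least $\Lambda^p$. The runs and the optimum are therefore those of the core. $\square$

## 4. Extensions

**Deleting or Keeping More Points.** There are two natural ways to strengthen the algorithm. *Grouped deletion* removes, at each step, the best set of $\min(b,|R|-k)$ points. *Early stopping* deletes single points but returns $k+b$ of them. We compare both with the optimal batch of size $k$.

**Theorem 3.** *Fix $p\ge1$ and $N\ge2$. For $b\ge1$ and $k\ge3mb$, where $m$ is the constant of Section 3.2, the worst ratio of either variant over all instances and runs is $\Theta(\log^p(k/b))$. The lower bounds hold on the line.*

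*Proof.* The upper bounds follow from Lemma 4 in the appendix. For the lower bounds, take $b$ copies of the core of depth $T=\lfloor\log_3(k/(mb))\rfloor$. Pad them with isolated points, and separate all copies and isolated points by $\Lambda$ as above.

Let $f^1,f^2,\dots$ be the deletions of Lemma 3, with costs $\lambda_1,\lambda_2,\dots$. Delete $f^1$ from every copy, then $f^2$ from every copy, and so on. At the start of stage $j$ every point has $\delta\ge\lambda_j$, and by supermodularity this remains true during the stage. So this is a valid run of single deletions.

Supermodularity also shows that, at the start of stage $j$, deleting any $b$ points costs at least $b\lambda_j$. The $b$ copies of $f^j$ cost exactly this much, so the stages are valid steps of grouped deletion. Both variants reach a set of $k+b$ points that satisfies (11). $\square$

In particular, for any fixed $\gamma>0$, even an optimal choice of $k^{1-\gamma}$ deletions per step leaves the ratio at $\Theta(\log^pk)$.

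**Capacitated Clustering.** In this problem, clients are assigned to centers of bounded capacity, and the cost is the sum of the $p$-th powers of the assignment distances. Cheng et al. (2026) use greedy deletion to reduce the number of centers to $k+\lfloor\varepsilon k\rfloor$. Their $O(\log^p(1/\varepsilon))$ loss in this step cannot be avoided.

**Corollary 2.** *Fix $p\ge1$. For every sufficiently small $\varepsilon>0$ there are instances on the line, with capacity $2$ and arbitrarily large $k$, that have the following property. From a zero-cost set of at most $2k$ distinct centers, some run of greedy deletion reaches $k+\lfloor\varepsilon k\rfloor$ centers at a cost $\Omega_p(\log^p(1/\varepsilon))$ times the optimum with $k$ centers.*

*Proof.* Take $w_X=w_Y=1$ and $w_Z=0$. Use $b$ copies of the deepest core with $k_0\le1/\varepsilon$, and put $k=bk_0$. The clients are $x_1,y_1,x_2,y_2,\dots$, with multiplicity, and the initial centers are $X\cup Y$.

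For any set $R$ of at least $k$ centers, convexity gives an optimal assignment that is monotone in this order of the clients. Each center then serves at most two consecutive clients, hence at most one from $X$ and one from $Y$. Conversely, matchings of $X$ and of $Y$ into $R$ together respect the capacity. The clustering cost is therefore exactly $g(R)$. Since $\lfloor\varepsilon k\rfloor\le b$, the run in the proof of Theorem 3 gives the result. $\square$

**Random Simulations.** The strict case also covers independently sampled trajectories. Pad a core with three isolated points whose labels are independent fair coins. Consider the sequential policy that queries these points first, and uses their labels to follow $X$, $Y$ or $Z$ with probabilities $3/8$, $3/8$ and $1/4$. By Hoeffding's inequality, $N$ simulations satisfy (1) strictly with probability $1-e^{-\Omega(N)}$. Every run then has ratio $\Omega_p(\log^pk)$, so drawing more simulations does not help. This policy is artificial, and we make no such claim for uncertainty sampling.

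## 5. Conclusions

In fixed dimension, greedy deletion for the squared Euclidean BCM objective has worst-case ratio $\Theta(\log^2k)$ as soon as there are two simulations. No sharper analysis can improve this order, and neither can a moderate amount of lookahead. Our constants are not optimized, and the examples require very large batches, so they do not conflict with the good results reported for $k=10$ and $k=20$. They do suggest comparing the greedy batch with the best simulated trajectory before returning it. We leave open the leading constant, and whether some tie-breaking rule achieves a constant ratio when $N=2$.

## A. Proof of Theorem 2

Let $\boldsymbol\mu^*$ be an optimal batch. Write

$$
W(S,R)=c_S(R)^{1/p},\qquad \rho(R)=W(\boldsymbol\mu^*,R),\qquad \Gamma(R)=g(R)^{1/p},\qquad \Gamma^*=\mathrm{OPT}^{1/p}.
$$

Composing matchings and applying Minkowski's inequality gives $|W(S_i,R)-\rho(R)|\le W(S_i,\boldsymbol\mu^*)$. Taking $p$-norms over $i$ gives

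$$
|\Gamma(R)-N^{1/p}\rho(R)|\le\Gamma^*.\tag{12}
$$

The next lemma adapts the argument of Chrobak et al. (2006) and Cheng et al. (2026) to BCM and to grouped deletion.

**Lemma 4.** *Let $q=|R|-k\ge b\ge1$, and let $R'$ result from deleting the best $b$ points of $R$. With $\hat\Gamma=\max(\Gamma,\Gamma^*)$,*

$$
\hat\Gamma(R')\le\hat\Gamma(R)+3^p\,\frac bq\,\Gamma^*.
$$

*Proof.* Let $Q\subseteq R$ be the image of an optimal matching of $\boldsymbol\mu^*$ into $R$. Then $\rho(Q)=\rho(R)$, so (12) gives $\Gamma(Q)\le\Gamma(R)+2\Gamma^*$. By supermodularity, the expected cost of deleting a uniformly random $j$-point subset of $R\setminus Q$ is convex in $j$. With $\theta=b/q$, this yields

$$
g(R')\le(1-\theta)\,\Gamma(R)^p+\theta\,\big(\Gamma(R)+2\Gamma^*\big)^p.\tag{13}
$$

Replace $\Gamma(R)$ by $\hat\Gamma=\hat\Gamma(R)$ on the right. The result is at most

$$
\hat\Gamma^p+2p\,\theta\,\Gamma^*(3\hat\Gamma)^{p-1}\le(\hat\Gamma+3^p\theta\,\Gamma^*)^p.\qquad\square
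$$

**The Bound in Terms of $N$.** Every run reaches $\bigcup_iS_i$ at cost zero, and this set has at most $Nk$ points. Summing Lemma 4 from there with $b=1$ gives the ratio $O_p(\log^p(2Nk))$.

The same summation gives the upper bounds of Theorem 3. For early stopping, the fractions $1/q$ sum to at most $\ln(Nk/b)$. Grouped deletion pays nothing until fewer than $Nk+b$ points remain. After that, the last step has $\theta=1$ and the $j$-th step before it has $\theta\le1/j$. These fractions sum to $O(\log(2Nk/b))$.

**The Bound in Terms of $d$.** If $\mathrm{OPT}=0$, Lemma 4 shows that the output has cost zero. Otherwise, scale distances so that $\mathrm{OPT}=N$. The quantity $\rho$ starts at zero and never decreases. Let $R^\circ$ be the last set of the run with $\rho\le4$. By (12), this set and all earlier ones have $\Gamma\le5\Gamma^*$.

If $R^\circ$ is the output, we are done. Otherwise put $q=|R^\circ|-k\ge1$. Lemma 4 bounds the final ratio by $(5+3^p(1+\ln q))^p$. It thus suffices to prove that $\ln q=O_p(d\log(2dk))$.

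Call a deletion *early* if it is made from $R^\circ$ or from an earlier set. Call $S_i$ *typical* if $W(S_i,\boldsymbol\mu^*)\le2$. By Markov's inequality, at least $N/2$ trajectories are typical. After the last early deletion we have $\rho>4$, so each typical trajectory has $W(S_i,R)>2$. The early deletions therefore raise the total cost of the typical trajectories from zero to more than $N$.

Let $U$ be the union of the closed balls of radius $8$ around the points of $\boldsymbol\mu^*$. Before an early deletion, a typical trajectory has $W(S_i,R)\le6$, so its optimal matchings use only points of $U$. Deleting a point outside $U$ does not change its cost. Hence

$$
\text{the early deletions of points in }U\text{ cost more than }N\text{ in total.}\tag{14}
$$

We now bound these costs from above. Set

$$
C=66\,p\,6^{p-1},\qquad J=\lceil2k^2(2Ckd)^d\rceil.
$$

Consider an early deletion made when $j=|R\cap U|>J$. Put $\epsilon=33(2k^2/j)^{1/d}$, so that $\epsilon k\le1$. By the standard volume bound, $U$ can be partitioned into at most $k(33/\epsilon)^d=j/(2k)$ pieces of diameter at most $\epsilon$. At least $j/2$ points of $R\cap U$ therefore lie in pieces that contain more than $k$ points of $R$.

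If such a point $f$ is deleted, every trajectory that uses $f$ can switch to an unused point of the same piece. This lengthens one matching edge by at most $\epsilon$. Let $r$ range over the $Nk$ edge lengths of the current optimal matchings. By Minkowski's inequality, the sum of $\delta(f)$ over all such points $f$ is at most

$$
\sum_r\big((r+\epsilon)^p-r^p\big)
\le\big(\Gamma+\epsilon(Nk)^{1/p}\big)^p-\Gamma^p
\le N\big((5+\epsilon k)^p-5^p\big)
\le Np\,6^{p-1}\epsilon k.
$$

The greedy deletion costs no more than the average over these points, which is at most $CNk(2k^2)^{1/d}j^{-1-1/d}$.

Each value of $j$ occurs for at most one deletion inside $U$. The early deletions inside $U$ with $j>J$ thus cost at most

$$
CNk\,d\,(2k^2/J)^{1/d}\le N/2
$$

in total. There are at most $J$ other early deletions inside $U$, and by (13) each costs at most $7^pN/q$. Now (14) gives $q\le2\cdot7^pJ$. Hence $\ln q=O_p(d\log(2dk))$. $\square$
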